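# A sharp boundary for certifiable group variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Non-convex penalized estimators are defined as global minimizers, but global optimality is difficult to verify when the covariates outnumber the observations. For Gaussian designs, we determine which smooth concave $L_1$-norm composite penalties allow this verification in polynomial time. The answer is an explicit boundary for the slope of the penalty, with a sharp constant. Above the boundary we construct a certificate. Below it the global minimizer is still easy to compute, but under the bipartite planted clique conjecture no efficient algorithm can certify it, even when there is no signal. The MCP and SCAD penalty with their usual tuning lie below the boundary. For the doubly sparse penalty we find the critical value of the within-group tuning parameter. It jumps when the group size crosses $\sqrt n$, and beyond that size it does not depend on the number of groups.

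**Keywords** Certification · Doubly sparse penalty · Global minimizer · Group selection · Planted clique

## 1 Introduction

We study a linear regression model whose $p=Kd$ covariates form $K$ groups of size $d$:

$$y=\sum_{k=1}^K X_k\beta_k^*+\varepsilon ,\tag{1}$$

where $y\in\mathbb R^n$, each $X_k$ is an $n\times d$ matrix, and the errors have variance $\sigma^2$. Groups and variables can be selected together by minimizing the $L_1$-norm composite criterion

$$Q(\beta)=\|y-X\beta\|_2^2/2n+\sum_{k=1}^K J(\|\beta_k\|_1),\tag{2}$$

where $J$ is concave with slope $\lambda$ at the origin. For $d=1$, this covers the smoothly clipped absolute deviation (SCAD) penalty (Fan and Li 2001) and the minimax concave penalty (MCP) (Zhang 2010). Both become flat, so that large coefficients are not shrunk. Group versions and an exponential penalty were studied by Jiang and Huang (2015) and Breheny (2015).

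Kwon et al. (2017) introduced the doubly sparse (DS) penalty,

$$J'(t)=\max\{\lambda-t/(ad),\ \gamma\},\qquad 0\le\gamma\le\lambda,\tag{3}$$

which keeps a slope $\gamma$ at infinity. See Fan and Lv (2014) and Kwon et al. (2015) for related penalties without groups. Kwon et al. (2017) give conditions under which the only sparse local minimizer is the oracle LASSO, that is, the LASSO with parameter $\gamma$ fitted to the signal groups. Its error depends on the logarithm of the size of these groups, in place of $\log p$. Their Remark 5 points out a difficulty: the conditions for a computed solution to be the unique minimizer can be checked when $p\le n$, but not when $p>n$.

This difficulty is common to the theory of concave penalties. The guarantees of Kim and Kwon (2012), Zhang and Zhang (2012) and Loh and Wainwright (2015) assume sparse or restricted eigenvalue conditions. Such conditions are NP-hard to check (Dobriban and Fan 2016), and concave penalized regression is itself NP-hard (Chen et al. 2017). For random matrices, convex relaxations verify related conditions up to sparsity about $\sqrt n$ (Juditsky and Nemirovski 2011; d'Aspremont and El Ghaoui 2011). There is evidence that restricted isometry cannot be certified beyond that order (Wang et al. 2016; Ding et al. 2021). Mixed integer programming gives certificates of optimality, but without a polynomial bound on the running time (Liu et al. 2016, 2026). Exactness of convex relaxations has been studied for subset selection with a ridge term (Pilanci et al. 2015; Dong 2016). These results do not say which penalties have a certifiable minimizer on typical data.

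In this paper, we answer this question for Gaussian designs. The deciding quantity is the average slope $J(t)/t$, and its critical value is

$$\sigma\sqrt{\frac{2\log \mathcal N(t)}{n}},\qquad
\mathcal N(t)=\begin{cases}(p/n)(\sigma/t)^{2/3},&\sigma/\sqrt n\le t\le\sigma,\\ \max\{d\sigma^2/t^2,\,1\},&t>\sigma.\end{cases}\tag{4}$$

If $J(t)/t$ stays above (4), the global minimizer can be certified in polynomial time. If it falls below (4) at a single scale, it cannot, unless the bipartite planted clique conjecture fails. Both statements hold with an arbitrarily small margin, made precise in Sect. 3.

There are two main consequences. First, the flat tail that makes the MCP and SCAD penalty unbiased also makes them uncertifiable, however sparse the true model is. Second, the DS penalty has the critical value

$$\gamma_*=\sigma\sqrt{\frac2n\log\frac{p}{(nd)^{2/3}}}\quad(d\ll\sqrt n),\qquad
\gamma_*=\sigma\sqrt{\frac2n\log\frac nd}\quad(\sqrt n\ll d\ll n).\tag{5}$$

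With small groups, certification therefore requires shrinkage of the same order as the ordinary LASSO. With large groups, the improved error of the oracle LASSO can be obtained together with a certificate.

Section 2 constructs the certificate, and Sect. 3 states the asymptotic results. Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2 Certificate of global optimality

### 2.1 Definition and scaling

Fix $a>1$. We call $J$ *admissible* if it is nondecreasing, concave and differentiable on $[0,\infty)$, with

$$J(0)=0,\qquad J'(0)=\lambda,\qquad |J'(t)-J'(t')|\le |t-t'|/(ad).$$

The DS penalty is admissible, including the LASSO ($\gamma=\lambda$) and the $L_1$-norm MCP ($\gamma=0$). So are the SCAD and exponential penalties with the same scaling of curvature.

A *certifier* is a possibly randomized algorithm that receives $(X,y,\hat\beta)$ and either accepts or abstains. On every input, it may accept only if $\hat\beta$ is a global minimizer of $Q$. It may depend on $J$, $\sigma$ and the groups.

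In this section and the Appendix we use standardized units. Replace $X$, $y$, $\varepsilon$ and $\beta$ by $X/\sqrt n$, $y/\sigma$, $\varepsilon/\sigma$ and $\sqrt n\beta/\sigma$. Up to the factor $\sigma^2/n$, the criterion becomes

$$\tfrac12\|y-X\beta\|^2+\sum_k\psi(\|\beta_k\|_1),\qquad \psi(u)=n\sigma^{-2}J(\sigma u/\sqrt n).$$

Here $\psi'(0)=\Lambda=\sqrt n\lambda/\sigma$, and $\psi'$ has Lipschitz constant $1/(ad)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The index $k$ refers to groups, and $x_j$ is the $j$th column of $X$. Vectors defined on a subset of the columns are padded with zeros.

Given a candidate $\hat\beta$, let $r=y-X\hat\beta$ and $z=X^{\mathrm T}r$. Let $F$ be the set of columns in its nonzero groups. We call $\hat\beta$ *stationary on $F$* if each nonzero group satisfies

$$z_k=\psi'(\|\hat\beta_k\|_1)\,s_k\tag{6}$$

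for a subgradient $s_k$ of the $L_1$-norm at $\hat\beta_k$.

### 2.2 Bounds for linear functionals

For a matrix $W$ with $p$ rows, let $S$ be the union of $F$ and the indices of the nonzero rows of $W$. Suppose that $|S|<n$ and $X_S$ has full column rank. Let $P$ be the projection onto its column space, and put

$$H=W_S^{\mathrm T}(X_S^{\mathrm T}X_S)^{-1}X_S^{\mathrm T},\qquad \tau=\frac{\|H\|_{\mathrm F}^2}{n-|S|},\qquad A=H^{\mathrm T}H-\tau(I-P),$$

$$\alpha(W)^2=\|H\|^2+\tau,\qquad \eta(W)^2=\max_{j,j'\notin S}|x_j^{\mathrm T}Ax_{j'}|.$$

In all other cases put $\alpha(W)=\eta(W)=\infty$.

**Lemma 1** *If $\alpha(W)$ is finite, then for all $h\in\mathbb R^p$,*

$$\|W^{\mathrm T}h\|\le\alpha(W)\|Xh\|+\eta(W)\|h_{F^c}\|_1 .$$

Bounding a quadratic form by its largest entry is a familiar device (d'Aspremont et al. 2007; van de Geer and Bühlmann 2009). The choice of $\tau$ makes $A$ traceless, so that the diagonal entries $x_j^{\mathrm T}Ax_j$ are as small as the others.

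### 2.3 Global minimizer

A *staircase* for $\psi$ consists of numbers $\omega>0$, $\zeta_0\ge\dots\ge\zeta_M\ge0$ and $0<u_1\le\dots\le u_M<u_{M+1}=\infty$ such that

$$\psi(u)\ge(\zeta_i+\omega)u\quad\text{for } 0\le u<u_{i+1},\quad i=0,\dots,M.\tag{7}$$

We cut the residual covariances of the unselected variables into matching layers. Let $[\,\cdot\,]_\zeta$ clip each entry of a vector to $[-\zeta,\zeta]$, and put

$$f_i=[z_{F^c}]_{\zeta_{i-1}}-[z_{F^c}]_{\zeta_i},\qquad i=1,\dots,M.$$

Let $f_{ik}$ be the restriction of $f_i$ to group $k$, and let $W_i$ have columns $f_{ik}$. Let $W_0$ have columns $s_k/\sqrt d$, one for each selected group. For $\phi>0$, define

$$b(W,\phi)=\alpha(W)\sqrt{2\phi}+\eta(W)\phi/\omega,$$

with $b(W_0,\phi)=0$ if $F$ is empty, and

$$\begin{aligned}
\Gamma_0(\phi)&=\min\Big\{\frac{b(W_0,\phi)^2}{2a},\ \Lambda\sqrt{|F|}\,b(W_0,\phi)\Big\},\\
\Gamma_i(\phi)&=\min\Big\{b(f_i,\phi),\ \sqrt{\frac{\phi}{\omega u_i}}\,b(W_i,\phi),\ \frac{\phi}{\omega u_i}\max_k b(f_{ik},\phi)\Big\},\quad i\ge1,\\
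\Gamma(\phi)&=\min\Big\{\sum_{i=0}^M\Gamma_i(\phi),\ \|r\|\sqrt{2\phi}+\Lambda\sqrt{|F|}\,b(W_0,\phi)\Big\}.
\end{aligned}$$

**Lemma 2** *Suppose that $\hat\beta$ is stationary on $F$, that $\|z_{F^c}\|_\infty\le\zeta_0$, and that $\Gamma(\phi)<\phi$ for all $\phi>0$. Then $\hat\beta$ is the unique global minimizer of $Q$.*

Lemma 2 holds for every data set. It does not restrict the sparsity or the norm of competing vectors.

### 2.4 Algorithm

To obtain a candidate, fit the LASSO with parameter $\lambda$, and then minimize $Q$ over the groups it selects. The second problem is strongly convex when the Gram matrix of these groups has smallest eigenvalue above $1/a$.

To certify the candidate, check the conditions of Lemma 2. For fixed $M$, the function $\Gamma$ is piecewise polynomial in $\sqrt\phi$, with degree at most four and polynomially many pieces. Hence the check takes polynomial time.

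Throughout, we ignore rounding. Algorithms may use real arithmetic, draw Gaussian variables, evaluate $J$ and $J'$, and solve these convex problems exactly. The model parameters, including $\beta^*$, are taken to be computable in polynomial time.

## 3 Asymptotic properties

We write $x_n\ll x_n'$ if $x_n\le n^{-c}x_n'$ for some fixed $c>0$ and all large $n$. Let $g\ge0$ be the number of signal groups, $G_*$ the set of their columns, and $A_*$ the support of $\beta^*$. In the units of (1), we assume the following.

(C1) The entries of $X$ are independent $N(0,1)$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. Moreover, $p=n^{\kappa+o(1)}$ and $d=n^{\delta+o(1)}$, with fixed $\kappa>2$ and $0\le\delta<1$.

(C2) $g^2d\ll n$, and $\|\beta_k^*\|_2\ge2\lambda\sqrt d$ for each signal group.

(C3) $J$ is admissible, $\log p=o(n\lambda^2/\sigma^2)$, and $\lambda=\sigma n^{-1/2+o(1)}$.

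*Remark 1* Condition (C3) places $\lambda$ just above the universal level, as Kwon et al. (2017) require. Under (C2) the model is so sparse that the eigenvalues of every set of $O(g)$ groups can be verified from the pairwise products $X_k^{\mathrm T}X_l$. The obstruction below is therefore caused by the shape of the penalty, and it is present even for $g=0$.

Let $\hat\beta^o$ be the oracle estimator, which minimizes $Q$ among vectors supported on $G_*$. We first record that, for every admissible penalty, it is the global minimizer and is easy to find. Results of this type are well known for $d=1$ (Kim and Kwon 2012; Zhang and Zhang 2012).

**Theorem 1** *Assume (C1)–(C3). With probability tending to 1, $\hat\beta^o$ is the unique global minimizer of $Q$, selects exactly the signal groups, and equals the candidate of Sect. 2.4.*

We now turn to certification. For $v\ge0$, define

$$\rho_*(v)=\begin{cases}\kappa-2(1+v)/3,&v\le1/2,\\ \max\{1+\delta-2v,\ 0\},&v>1/2.\end{cases}$$

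This nonincreasing function is the exponent of $\mathcal N(t)$ in (4) at $t=\sigma n^{v-1/2}$. The next two theorems are the main results.

**Theorem 2** *Assume (C1)–(C3). Suppose there is a fixed $\theta>0$ such that, for all large $n$ and all $v\ge0$,*

$$\frac{J(t)}t\ge\sigma\sqrt{\frac{2\{\rho_*(v)+\theta\}\log n}{n}}\quad\text{at } t=\sigma n^{v+\theta-1/2}.\tag{8}$$

*Then there is an explicit staircase with bounded $M$ for which the certifier of Sect. 2.4 accepts $\hat\beta^o$ with probability tending to 1.*

The converse uses the bipartite planted clique conjecture (Brennan and Bresler 2020), in the following form.

(BPC) Let $m$ and $N$ be fixed positive powers of $n$, up to factors $n^{o(1)}$. Let $m_0\ll\sqrt m$ and $N_0\ll\sqrt N$. Under $\mathbf P_0$, an $m\times N$ matrix consists of independent fair bits. Under $\mathbf P_1$, a uniformly chosen $m_0\times N_0$ submatrix is then set to one. Every randomized polynomial-time test satisfies $\mathbf P_0(\text{accept})-\mathbf P_1(\text{accept})\to0$.

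**Theorem 3** *Assume (C1)–(C3) and (BPC). Suppose there are fixed $v>0$, $v\ne1/2$, and $0\le\rho<\rho_*(v)$ such that, for all large $n$,*

$$\frac{J(t)}t\le\sigma\sqrt{\frac{2\rho\log n}{n}}\quad\text{at } t=\sigma n^{v-1/2}.\tag{9}$$

*Then every polynomial-time certifier accepts $\hat\beta^o$ with probability tending to 0.*

**Corollary 1** *Assume (C1)–(C3) and (BPC). If $\sup_tJ(t)\ll\sigma^2\sqrt{d/n}$, the conclusion of Theorem 3 holds. In particular, it holds for the MCP, SCAD and exponential penalties, for every $0\le\delta<1$.*

**Corollary 2** *Assume (C1)–(C3) with $\delta\neq1/2$. Let $J$ be the DS penalty, let $\gamma_*$ be as in (5), and fix $0<c<1$.*

*(a) If $\gamma\ge(1+c)\gamma_*$, then with probability tending to 1 the global minimizer is computed and certified in polynomial time.*

*(b) If $\gamma\le(1-c)\gamma_*$ and (BPC) holds, every polynomial-time certifier accepts it with probability tending to 0.*

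*Remark 2* For $d=1$, Corollary 1 excludes every penalty satisfying (C3) that is flat beyond some $t_0\ll\sigma$. A certifiable penalty must therefore shrink coefficients of almost constant size, although coefficients of size $\sigma n^{-1/2+o(1)}$ can already be selected.

*Remark 3* Consider the DS penalty with $\|\beta_k^*\|_1/d\ge(a+2)\lambda$ for all signal groups. By Lemma 3 in the Appendix, $\hat\beta^o$ is then the oracle LASSO with probability tending to 1. If $\gamma\ge\gamma_*$ and all signal variables are selected, identity (15) shows that its squared error is at least $\{1-o_p(1)\}|A_*|\gamma^2$.

For $\delta<1/2$, this is at least $\{2-o_p(1)\}\sigma^2|A_*|\log(p/n)/n$, which has the order of the LASSO error without group information. For $\delta>1/2$, every $\gamma\ge\sigma\sqrt{2\log|G_*|/n}$ is certifiable, since $\delta>1-\delta$. This includes the tuning behind the rate $|A_*|\log|G_*|/n$ in Kwon et al. (2017).

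*Remark 4* The jump at $\sqrt n$ has a simple informal explanation. A competitor can afford about $n/d$ groups in the tail of the DS penalty. When $d\ll\sqrt n$, this is more than $\sqrt n$ groups. One variable from each is then enough to hide a near linear dependence, and these variables can be chosen among the extremes of all $p$ residual covariances. When $d\gg\sqrt n$, the competitor must use many variables from each group. Their residual covariances are limited by the group size.

## 4 Concluding remarks

Penalties are usually compared by their sparsity and bias. Theorems 2 and 3 give the exact amount of penalization needed if the minimizer must also be verifiable. They give the parameter $\gamma$ of the DS penalty a second role: besides controlling sparsity within groups, it decides whether global optimality can be proved from the data.

Lemma 2 is valid for any design, but the boundary has been established only for independent Gaussian covariates, equal group sizes $d\ll n$, and $p$ polynomial in $n$. Theorems 1 and 2 are unconditional, while Theorem 3 rests on (BPC). The boundary for correlated designs and the behavior at $d=n^{1/2+o(1)}$ remain open.

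## Appendix

We use standardized units. The symbol $\lesssim$ hides constants independent of $n$, and "w.h.p." means with probability tending to 1. The change in the criterion from $\hat\beta$ to $\hat\beta+h$ is

$$D(h)=\tfrac12\|Xh\|^2-r^{\mathrm T}Xh+\sum_k\{\psi(\|\hat\beta_k+h_k\|_1)-\psi(\|\hat\beta_k\|_1)\}.\tag{10}$$

By concavity, $\psi$ is subadditive, $\psi(u)/u$ is nonincreasing, and $\psi(u)\le\Lambda u$. The Lipschitz bound and monotonicity give

$$\psi(u)\ge\tfrac12\Lambda\min\{u,d\Lambda\}.\tag{11}$$

**Proof of Lemma 1.** Let $q=X_{S^c}h_{S^c}$. Since $HX_S=W_S^{\mathrm T}$, we have $W^{\mathrm T}h=HXh-Hq$. Since $(I-P)q=(I-P)Xh$,

$$\|Hq\|^2=q^{\mathrm T}Aq+\tau\|(I-P)q\|^2\le\eta(W)^2\|h_{S^c}\|_1^2+\tau\|(I-P)Xh\|^2 .$$

Using $H=HP$, we obtain

$$\|W^{\mathrm T}h\|\le\|H\|\,\|PXh\|+\sqrt\tau\,\|(I-P)Xh\|+\eta(W)\|h_{S^c}\|_1 .$$

The Cauchy–Schwarz inequality and $F\subset S$ finish the proof. □

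**Proof of Lemma 2.** Fix $h\ne0$ and let $\phi=\frac12\|Xh\|^2+\omega\|h_{F^c}\|_1$. As $\Gamma$ is finite, $X_F$ has full column rank, so $\phi>0$. Lemma 1 gives $\|W^{\mathrm T}h\|\le b(W,\phi)$ for every $W$. We show that $D(h)\ge\phi-\Gamma(\phi)$.

First consider a selected group. Put $t=\|\hat\beta_k\|_1$ and $\xi_k=s_k^{\mathrm T}h_k$. Extend $\psi$ by $\psi(u)=\Lambda u$ for $u<0$. The extension is nondecreasing, and its derivative lies in $[0,\Lambda]$ and has the same Lipschitz constant. Since $\|\hat\beta_k+h_k\|_1\ge t+\xi_k$,

$$\psi(\|\hat\beta_k+h_k\|_1)-\psi(t)\ge\psi(t+\xi_k)-\psi(t)\ge\psi'(t)\xi_k-\min\Big\{\frac{\xi_k^2}{2ad},\Lambda|\xi_k|\Big\}.\tag{12}$$

By (6), $\psi'(t)\xi_k=z_k^{\mathrm T}h_k$. Also $\sum\xi_k^2=d\|W_0^{\mathrm T}h\|^2$ and $\sum|\xi_k|\le\sqrt{|F|}\,\|W_0^{\mathrm T}h\|$. Hence the selected groups, together with their part of $-z^{\mathrm T}h$, contribute at least $-\Gamma_0(\phi)$ to (10).

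Next consider the unselected groups. Condition (7) gives

$$\psi(u)\ge(\omega+\zeta_M)u+\sum_{i=1}^M(\zeta_{i-1}-\zeta_i)\,u\,I\{u<u_i\},$$

and $z_{F^c}=[z_{F^c}]_{\zeta_M}+\sum_if_i$. Summing over the unselected groups, we get

$$\sum_k\{\psi(\|h_k\|_1)-z_k^{\mathrm T}h_k\}\ge\omega\|h_{F^c}\|_1-\sum_{i=1}^ML_i,$$

where

$$L_i=\sum_k\big[f_{ik}^{\mathrm T}h-(\zeta_{i-1}-\zeta_i)\|h_k\|_1I\{\|h_k\|_1<u_i\}\big].$$

Clearly $L_i\le f_i^{\mathrm T}h$. Let $T_i$ be the set of unselected groups with $\|h_k\|_1\ge u_i$, so that $|T_i|\le\phi/(\omega u_i)$. As $\|f_i\|_\infty\le\zeta_{i-1}-\zeta_i$, the terms outside $T_i$ are nonpositive. Thus

$$L_i\le\sum_{k\in T_i}|f_{ik}^{\mathrm T}h|\le\min\Big\{\sqrt{|T_i|}\,\|W_i^{\mathrm T}h\|,\ |T_i|\max_k|f_{ik}^{\mathrm T}h|\Big\}.$$

Therefore $L_i\le\Gamma_i(\phi)$ and $D(h)\ge\phi-\sum_{i=0}^M\Gamma_i(\phi)$.

Finally, the middle term of (12) is at least $-\Lambda|\xi_k|$. We also have $\psi(u)\ge\omega u$ for $u\ge0$, and $r^{\mathrm T}Xh\le\|r\|\sqrt{2\phi}$. Substituting these in (10) gives

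$$D(h)\ge\phi-\|r\|\sqrt{2\phi}-\Lambda\sqrt{|F|}\,b(W_0,\phi).$$

Hence $D(h)\ge\phi-\Gamma(\phi)>0$. □

Inequality (12) holds at every base point and for every subgradient, and $\xi_k^2\le d\|h_k\|^2$. It follows that $\psi(\|\cdot\|_1)+\|\cdot\|^2/(2a)$ is convex, which justifies the convexity claim in Sect. 2.4.

We use two standard facts about Gaussian matrices. W.h.p., uniformly over $|S|\le n/\log p$,

$$\|X_S^{\mathrm T}X_S-I\|\lesssim\sqrt{|S|\log p/n}.\tag{13}$$

This follows from singular value bounds (Vershynin 2018) and a union bound. For each fixed $c>0$ there is a constant $C$ such that, w.h.p.,

$$\|Xh\|^2\ge(1-c)\|h\|^2-C(\log p/n)\|h\|_1^2\quad\text{for all }h.\tag{14}$$

This follows from (13) and Lemma 12 of Loh and Wainwright (2012). That lemma states that a quadratic form bounded in absolute value by $c'$ on $2s$-sparse unit vectors is bounded everywhere by $27c'(\|h\|^2+\|h\|_1^2/s)$.

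From now on, $\hat\beta=\hat\beta^o$.

**Lemma 3** *Assume (C1)–(C3). Given $(X_{G_*},y)$, the variables $z_j$, $j\notin G_*$, are independent $N(0,\|r\|^2/n)$. Moreover, w.h.p.,*

$$\|r\|^2=\{1+o(1)\}n,\qquad \max_{j\notin G_*}|z_j|\le2\sqrt{\log p},\qquad \max_k\|\hat\beta_k-\beta_k^*\|\le\{1+o(1)\}\Lambda\sqrt d .$$

*In particular, $F=G_*$ w.h.p.*

*Proof* The first claim holds because $r$ is a function of $(X_{G_*},y)$. The first order conditions give (6) and $\|z_{G_*}\|_\infty\le\Lambda$. By (13), the projection of $r$ onto the span of $X_{G_*}$ has squared norm at most $2gd\Lambda^2=o(n)$. Its orthogonal component equals that of $\varepsilon$. This proves the bound for $\|r\|$, and a union bound gives the one for $z_j$. Next,

$$X_{G_*}^{\mathrm T}X_{G_*}(\hat\beta-\beta^*)_{G_*}=X_{G_*}^{\mathrm T}\varepsilon-z_{G_*}.\tag{15}$$

W.h.p. the entries on the right are at most $\{1+o(1)\}\Lambda$ in absolute value. Hence $\|\hat\beta-\beta^*\|\le2\Lambda\sqrt{gd}$. Using (13) again,

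$$\|\hat\beta_k-\beta_k^*\|\le\Lambda\sqrt d\,\big\{1+o(1)+O(\sqrt{g^2d\log p/n})\big\}.$$

Now apply (C2). □

**Proof of Theorem 1.** Work on the events of (14) and Lemma 3, and suppose $D(h)\le0$. Let $t$ be the largest value of $\|h_k\|_1$ over the signal groups, with $t=0$ if $g=0$. Subadditivity and $r^{\mathrm T}Xh\le\|r\|^2+\|Xh\|^2/4$ give

$$\tfrac14\|Xh\|^2+\sum_{k\text{ null}}\psi(\|h_k\|_1)\le2n+g\psi(t).\tag{16}$$

We claim that $g\psi(t)\le n$. Otherwise the right side of (16) is at most $3g\psi(t)$. Then at most $3g$ null groups have $\|h_k\|_1\ge t$. By concavity, the other null groups have total $L_1$-norm at most $3gt$. As $t\le\sqrt d\|h\|$, we get $\|h\|_1\le5g\sqrt d\|h\|$. By (14) and (C2),

$$\|h\|^2\lesssim\|Xh\|^2\lesssim g\psi(t)\le g\Lambda\sqrt d\,\|h\|.$$

Hence $g\psi(t)\lesssim g^2d\Lambda^2=o(n)$, a contradiction.

Call a null group large if $\|h_k\|_1>d\Lambda$, and let $U$ be the total $L_1$-norm of the other null groups. By (11) and (16), the large groups contain at most $6n/\Lambda^2$ columns, and $U\le6n/\Lambda$. Since $\log p=o(\Lambda^2)$, (14) yields

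$$\|Xh\|^2\ge\{1-c-o(1)\}\|h\|^2-o(\Lambda)U .$$

We now bound the remaining terms of (10). By (12), the signal groups contribute at least $-\|h\|^2/(2a)$. The small null groups contribute at least $\Lambda U/4$. Each large group contributes at least

$$\tfrac12d\Lambda^2-2\sqrt{d\log p}\,\|h_k\|\ge-2(\log p/\Lambda^2)\|h_k\|^2 .$$

Thus $D(h)\ge\frac12\{1-c-1/a-o(1)\}\|h\|^2$. Taking $c<1-1/a$ gives $h=0$.

Group selection follows from Lemma 3. The LASSO is admissible, so it too selects exactly the signal groups. Hence the candidate of Sect. 2.4 is $\hat\beta^o$. □

**Lemma 4** *Assume (C1)–(C3) and $\omega\asymp\sqrt{\log n}$, and fix $c>0$. Consider $O(p)$ matrices $W$ that are functions of $(X_{G_*},y,z)$. W.h.p., all of them with $|S|\le n^{1-c}$ satisfy, for all $\phi>0$,*

$$b(W,\phi)\le\{1+o(1)\}\|W\|\sqrt{2\phi}+C\|W^{\mathrm T}W\|_{\mathrm F}^{1/2}\,\phi/\sqrt n .$$

*Proof* We may assume $F=G_*$. By (13), $HH^{\mathrm T}\preceq\{1+o(1)\}W^{\mathrm T}W$. The rank of $H$ is at most $|S|$, so $\tau=o(\|H\|^2)$ and

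$$\|A\|_{\mathrm F}^2=\|HH^{\mathrm T}\|_{\mathrm F}^2+\tau^2(n-|S|)\le2\|HH^{\mathrm T}\|_{\mathrm F}^2\lesssim\|W^{\mathrm T}W\|_{\mathrm F}^2 .$$

In particular, $\alpha(W)\le\{1+o(1)\}\|W\|$.

Let $\bar r=r/\|r\|$. For $j\notin F$, replace the component of $\sqrt n\,x_j$ along $\bar r$ by a fresh standard normal variable, and call the result $\tilde x_j$. These vectors are independent $N(0,I)$ and are independent of $(X_F,y,z)$. We have $\sqrt n\,x_j=\tilde x_j+t_j\bar r$, with $\max_j|t_j|\lesssim\sqrt{\log p}$ w.h.p.

Condition on $(X_F,y,z)$, which determines $S$, and then on $X_S$. Now $A$ is fixed and traceless, and the $\tilde x_j$, $j\notin S$, keep their distribution. The Hanson–Wright inequality (Vershynin 2018) and the Gaussian tail bound give

$$|\tilde x_j^{\mathrm T}A\tilde x_{j'}|\lesssim\|A\|_{\mathrm F}\log p,\qquad |\tilde x_j^{\mathrm T}A\bar r|\lesssim\|A\|_{\mathrm F}\sqrt{\log p}$$

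for all $j,j'\notin S$, including $j=j'$, with probability at least $1-p^{-2}$. Expanding $x_j^{\mathrm T}Ax_{j'}$ gives $\eta(W)^2\lesssim\|A\|_{\mathrm F}\log p/n$. A union bound over $W$ completes the proof. □

**Proof of Theorem 2.** Decreasing $\theta$ preserves (8), so assume $\theta<1$. Let $v_i=(i-1)\theta$ for $i=1,\dots,M$, where $M$ is the first index with $v_M\ge1$. Put $u_1=\Lambda$, $u_i=n^{v_i}$ for $2\le i\le M$, and

$$\zeta_i=\sqrt{2\{\rho_*(v_i)+\theta/2\}\log n},\qquad \omega=\min_{1\le i\le M}\Big[\sqrt{2\{\rho_*(v_i)+\theta\}\log n}-\zeta_i\Big].$$

Then $\omega\asymp\sqrt{\log n}$. Put $\zeta_0=\Lambda/2-\omega$. For large $n$, condition (7) follows from (11) when $i=0$, and from (8) and concavity when $i\ge1$. For $i=M$ we use that $\rho_*(v)=0$ for all $v\ge v_M$.

The oracle estimator is stationary on $F$, and Lemma 3 gives $\|z_{F^c}\|_\infty\le\zeta_0$ w.h.p. It remains to bound $\Gamma$. The following bounds hold w.h.p., uniformly over the stated ranges of $\phi$.

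First consider the selected groups. We have $\|W_0\|\le1$ and $\|W_0^{\mathrm T}W_0\|_{\mathrm F}\le\sqrt g$. For $\phi\le\sqrt{nd}$, Lemma 4 gives $b(W_0,\phi)\le\{1+o(1)\}\sqrt{2\phi}$. For $\phi\ge\sqrt{nd}$, it gives

$$\Lambda\sqrt{gd}\;b(W_0,\phi)/\phi\lesssim\Lambda\big\{(g^2d/n)^{1/4}+(g^{3/2}d/n)^{1/2}\big\}=o(1).\tag{17}$$

Hence $\Gamma_0(\phi)\le\{1/a+o(1)\}\phi$ for all $\phi>0$.

Second, consider a layer with $v_i\le1/2$. By Lemma 3, the entries of $f_i$ are $O(\sqrt{\log n})$. They are conditionally independent, and each is nonzero with probability at most $n^{-\rho_*(v_i)-\theta/2+o(1)}$. By Markov's inequality, the number of nonzero entries is at most

$$m_i=(nu_i)^{2/3}n^{-\theta/3}\ll n .$$

Since $\rho_*(v_i)\ge\kappa-1>\delta$, a union bound shows that every group contains $O(1)$ of them. Therefore

$$\|f_i\|^2\lesssim m_i\log n,\qquad\|W_i\|^2\lesssim\log n,\qquad\|W_i^{\mathrm T}W_i\|_{\mathrm F}\lesssim\sqrt{m_i}\log n .$$

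For $\phi\ge m_in^{\theta/6}$, the first term in $\Gamma_i$ and Lemma 4 give

$$\Gamma_i(\phi)/\phi\lesssim\sqrt{m_i\log n}\,(\phi^{-1/2}+n^{-1/2})=o(1).$$

For $\phi\le m_in^{\theta/6}$, the second term gives

$$\frac{\Gamma_i(\phi)^2}{\phi^2}\lesssim\frac{\log n}{\omega u_i}\Big(1+\frac{\sqrt{m_i}\,\phi}{n}\Big)\lesssim\sqrt{\log n}\,\big(\Lambda^{-1}+n^{-\theta/3}\big)=o(1).$$

Third, consider a layer with $v_i>1/2$. The Chernoff bound, a union bound over groups, and $\delta-\rho_*(v_i)\le2v_i-1$ give

$$\max_k\|f_{ik}\|^2\le n^{o(1)}\big(1+n^{\delta-\rho_*(v_i)-\theta/2}\big)\ll n^{2v_i-1}=u_i^2/n .$$

Lemma 4 applies to each $f_{ik}$, because $|S|\le(g+1)d\ll n$. For $\phi\le8n$ it gives $b(f_{ik},\phi)\lesssim\sqrt n\|f_{ik}\|\ll u_i$. By the third term in $\Gamma_i$, we have $\Gamma_i(\phi)=o(\phi)$ on this range.

Combining the three cases, $\Gamma(\phi)\le\{1/a+o(1)\}\phi$ for $\phi\le8n$. For $\phi\ge8n$, the second term in $\Gamma$, Lemma 3 and (17) give $\Gamma(\phi)\le\{1/2+o(1)\}\phi$. Thus Lemma 2 applies. □

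To prove Theorem 3 we hide a better solution in the design. This strategy is known as quiet planting (Bandeira et al. 2020; Ding et al. 2021). The next lemma adapts the passage from bits to continuous variables in Wang et al. (2016) and the Bernoulli rotations of Brennan and Bresler (2020).

**Lemma 5** *Take an instance of (BPC) with $N_0=n$, and an independent $n\times m$ matrix $Y$. One can generate in polynomial time an $n\times N$ matrix $Z$ with the following properties.*

*(a) Under $\mathbf P_0$, its entries are independent $N(0,1/n)$, conditionally on $Y$ and all variables used to form $Y$.*

*(b) Under $\mathbf P_1$, with planted row set $R$, w.h.p. there is a vector $h''$ such that*

$$\|h''\|_1\le2\sqrt n\|Y\|,\qquad\|Y1_R-Zh''\|\le\|Y\|\log n .$$

*Proof* Convert the bits to signs, multiply each sign by the absolute value of an independent standard normal variable, and call the resulting matrix $O$. Let $O'$ be an independent $n\times N$ standard Gaussian matrix. Put $\bar Y=Y/\|Y\|$, with $\bar Y=0$ if $Y=0$, and

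$$Z=n^{-1/2}\{\bar YO+(I-\bar Y\bar Y^{\mathrm T})^{1/2}O'\}.$$

Under $\mathbf P_0$, the matrix $O$ is standard Gaussian, which proves (a).

Under $\mathbf P_1$, condition on $Y$, $R$ and the planted column set $T$. The columns of $Z$ in $T$ are independent, with mean $\sqrt{2/(\pi n)}\,\bar Y1_R$ and covariance at most $I/n$. Take $h''=\sqrt{\pi/(2n)}\,\|Y\|1_T$. Since $|T|=n$, the vector $Zh''$ has mean $Y1_R$, and

$$E\|Zh''-Y1_R\|^2\le\|h''\|^2=\pi\|Y\|^2/2 .$$

Markov's inequality gives (b). □

**Proof of Theorem 3.** Put $u=n^v$ and $\zeta=\sqrt{2\rho\log n}+1$. By (9) and concavity,

$$\psi(u')\le(\zeta-1)u'\quad\text{for all }u'\ge u.\tag{18}$$

Generate $X_{G_*}$ and $y$ from the model, and compute $\hat\beta^o$ and $r$. Split the null groups into two halves, and generate the first half from the model. The second half has $N=n^{\kappa+o(1)}$ columns, so $n\ll\sqrt N$.

Call a column of the first half *high* if $z_j\ge\zeta$. By Lemma 3, these events are conditionally independent, with probability $n^{-\rho+o(1)}$. Using only the $z_j$, choose $m\le n$ disjoint sets, each consisting of $w$ high columns from a single group. The numbers $m$ and $w$ are specified below. Let $\mathcal E$ be the $p\times m$ matrix whose columns are the indicators of these sets divided by $w$, and put

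$$V=u(I-rr^{\mathrm T}/\|r\|^2)X\mathcal E .$$

Given $r$ and the $z_j$, the columns of $\sqrt{nw}\,V/u$ are independent standard Gaussian vectors in the orthogonal complement of $r$. Hence $\|V\|\le3u/\sqrt w$ w.h.p.

We also specify below an $m\times m$ zero-one matrix $B$, a number $q\ge0$, and the number $m_0$ of planted rows. Put

$$Y=V(B-q11^{\mathrm T}),$$

or $Y=0$ if the sets cannot be found. Fill the second half of the design with the matrix $Z$ of Lemma 5. Under $\mathbf P_0$, the data follow model (1) exactly.

Under $\mathbf P_1$, let $h'=u\mathcal EB1_R$ and $\ell=\|h'\|_1=u\|B1_R\|_1$. We will choose the parameters so that, w.h.p.,

$$0<\ell\ll n,\qquad\|qm_0V1\|^2=o(\ell),\qquad\sqrt n\|Y\|\ll\ell.\tag{19}$$

Assume (19) for the moment. Let $h=h'-h''$, with $h''$ placed on the second half, and let $e=Y1_R-Zh''$. Then

$$Xh=\frac{z^{\mathrm T}h'}{\|r\|^2}\,r+qm_0V1+e,\qquad r^{\mathrm T}Xh=z^{\mathrm T}h'+r^{\mathrm T}e .$$

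The vector $h'$ is nonnegative and supported on high columns, so $\zeta\ell\le z^{\mathrm T}h'\le2\ell\sqrt{\log p}$. Each nonzero group of $h'$ has $L_1$-norm at least $u$. By (18), the penalty of $h'$ is therefore at most $(\zeta-1)\ell$. The penalty of $h''$ is at most $\Lambda\|h''\|_1$. Substitution in (10) gives

$$D(h)\le-\ell+\|r\|\|e\|+\Lambda\|h''\|_1+\frac32\Big\{\frac{4\ell^2\log p}{\|r\|^2}+\|qm_0V1\|^2+\|e\|^2\Big\}.$$

By (19), Lemma 5 and $\Lambda=n^{o(1)}$, the right side is $-\ell+o(\ell)<0$.

Thus under $\mathbf P_1$, w.h.p., $\hat\beta^o$ is not a global minimizer and no certifier accepts it. By (BPC), the acceptance probability under $\mathbf P_0$ also tends to 0.

It remains to arrange (19). Below, $c>0$ is a sufficiently small constant, and sizes are rounded up to integers.

First suppose $v<1/2$. Take

$$w=1,\qquad m=(nu)^{2/3}n^{4c},\qquad m_0=\sqrt m\,n^{-c},\qquad q=n^{-c}/(um_0),$$

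and let $B$ have independent Bernoulli$(q)$ entries. Since $2(1+v)/3<\min\{1,\kappa-\rho\}$, we have $m\ll n$, and w.h.p. there are at least $m$ high columns.

The count $\|B1_R\|_1$ is binomial with diverging mean $mn^{-c}/u$. Hence $\ell=\{1+o(1)\}mn^{-c}\ll n$. Next,

$$\|qm_0V1\|^2\le9(qm_0u)^2m=9mn^{-2c}=o(\ell).$$

Finally, $mq\asymp\sqrt m/u\ge1$. The matrix Bernstein inequality (Tropp 2012) gives $\|B-q11^{\mathrm T}\|\lesssim\sqrt{mq}\log n$ w.h.p. Therefore

$$\sqrt n\|Y\|\lesssim(nu\sqrt m)^{1/2}\log n\asymp mn^{-3c}\log n\ll\ell .$$

Second suppose $v>1/2$. Then $\delta-\rho>2v-1>0$, and in particular $v<1$. Take

$$w=n^{2v-1+4c},\qquad m=n,\qquad m_0=n^{1-v-c},\qquad B=I,\qquad q=0 .$$

We have $m_0\ll\sqrt m$ and $n\ll K$. Since $w\ll n^{\delta-\rho}$, the Chernoff bound shows that w.h.p. each of the first $n$ null groups contains $w$ high columns. Here $\ell=um_0\asymp n^{1-c}$, the middle quantity in (19) is zero, and

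$$\sqrt n\|Y\|\le3u\sqrt{n/w}\lesssim n^{1-2c}\ll\ell .$$

This proves (19) in both cases. □

**Proof of Corollary 1.** The assumption says that $\sup\psi\ll\sqrt{nd}$. Choose $0<v<(1+\delta)/2$, $v\ne1/2$, with $\sup\psi\ll n^v$. Then $\rho_*(v)>0$ and $\psi(n^v)/n^v\to0$, so (9) holds with $\rho=\rho_*(v)/2$. The three named penalties satisfy $\sup\psi\lesssim d\Lambda^2\ll\sqrt{nd}$. □

**Proof of Corollary 2.** Let $\tilde\gamma=\sqrt n\gamma/\sigma$. For the DS penalty,

$$\tilde\gamma\le\psi(u)/u\le\tilde\gamma+ad\Lambda^2/(2u).$$

Also $n\gamma_*^2/\sigma^2=\{2\rho_*(\delta)+o(1)\}\log n$, and $\rho_*$ is positive and continuous at $\delta$.

For (a), take $\theta$ small. When $v<\delta-2\theta$, condition (8) follows from (11). When $v\ge\delta-2\theta$, it follows from the lower bound above and the monotonicity and continuity of $\rho_*$ at $\delta$. Now apply Theorems 1 and 2.

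For (b), take $v$ slightly larger than $\delta$. Then $\psi(n^v)/n^v\le\tilde\gamma+o(1)$, so (9) holds for some $\rho<\rho_*(v)$. Now apply Theorems 1 and 3. □
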